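# A Short Proof of a Strong Law of Large Numbers for a Triangular Array of Associated Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the strong law of Dewan and Prakasa Rao (1997) for centred triangular arrays with strictly stationary associated rows. The hypotheses are unchanged: bounded covariance sums, row lengths $O(n^\gamma)$ with $\gamma<3/2$, and a second moment bound $O(n^{4-\delta})$, $\delta>1$, on the oscillation of the row sums between consecutive squares. The proof consists in taking the expectation of one nonnegative series. A variant extends the law to $\gamma<1+\delta/2$, and this bound is sharp for $1<\delta\le2$. An application to kernel density estimation is included, for smooth compactly supported kernels and exponentially decaying covariances.

**Key Words:** Associated random variables, triangular arrays, almost sure convergence, kernel density estimator.

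## 1 Introduction

Following Esary, Proschan and Walkup (1967), one calls a random vector $X$ associated when

$$\operatorname{Cov}(g(X),h(X))\ge0$$

whenever $g$ and $h$ are nondecreasing in each coordinate and the covariance is defined. A sequence is called associated when each of its finite sections is. The class contains all independent sequences and, by Pitt (1982), all Gaussian sequences with nonnegative correlations.

Strong laws for associated sequences go back to Newman (1984) and Birkel (1989). For an array, some control of the differences between rows is needed as well. Dewan and Prakasa Rao (1997, Theorem 2.3) obtained a strong law by bounding the oscillation of the row sums between consecutive squares. Atchadé (2009) controls the differences between successive rows in a related result for martingale arrays.

The proof of Dewan and Prakasa Rao, which is the only one we know of, follows the subsequence method of Rajchman (see Chung (1974), Theorem 5.1.2). After a variance computation, it establishes two almost sure limits, one along the squares and one for the gaps. Each is obtained from Chebyshev's inequality and the Borel–Cantelli lemma, and the two are then combined.

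Below we keep their blocks, which are built into the hypothesis, but dispense with both intermediate limits and with all tail probabilities. We use instead the fact that a nonnegative series with finite expectation has terms tending to zero almost surely. This device is classical; see, for example, Davenport, Erdős and LeVeque (1963) and Lyons (1988). The whole proof is contained in Lemma 2.1 and Theorem 2.2. The rest of Section 2 determines how long the rows may be, and Section 3 treats a density estimator.

## 2 SLLN for Triangular Array

Throughout this section, $\{X_{nj},\,1\le j\le k_n,\,n\ge1\}$ is an array of random variables with mean zero and finite variance, each row of which is strictly stationary and associated. Write

$$S_n=\sum_{j=1}^{k_n}X_{nj},\qquad D_n=\max_{n^2<j\le(n+1)^2}|S_j-S_{n^2}| .$$

The two conditions of Dewan and Prakasa Rao are

$$\sum_{j=1}^{k_n}\operatorname{Cov}(X_{n1},X_{nj})\le c\quad\text{for some constant } c \text{ and all } n, \tag{2.1}$$

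$$E(D_n^2)=O(n^{4-\delta})\quad\text{for some }\delta>1. \tag{2.2}$$

**Lemma 2.1:** Under (2.1), $E(S_n^2)\le2ck_n$.

*Proof:* The covariance of $X_{ni}$ and $X_{nj}$ is nonnegative and depends only on $n$ and $|i-j|$. For fixed $i$, each value of $|i-j|$ occurs at most twice, so $\sum_j\operatorname{Cov}(X_{ni},X_{nj})\le2c$. Sum over $i$. ∎

**Theorem 2.2:** (Dewan and Prakasa Rao (1997)). If (2.1) and (2.2) hold and $k_n=O(n^\gamma)$ for some $0\le\gamma<3/2$, then $S_n/n\to0$ a.s.

*Proof:* For $n^2<j\le(n+1)^2$ we have $|S_j|\le|S_{n^2}|+D_n$, and so

$$\left(\frac{S_j}{j}\right)^2\le W_n:=\frac{2(S_{n^2}^2+D_n^2)}{n^4}. \tag{2.3}$$

By monotone convergence, Lemma 2.1 and (2.2),

$$E\sum_nW_n=\sum_nO(n^{2\gamma-4}+n^{-\delta})<\infty. \tag{2.4}$$

Hence $\sum_nW_n<\infty$ a.s., so that $W_n\to0$ a.s., and (2.3) gives the result. ∎

**Remark 2.3:** The same two displays yield a maximal inequality with a rate:

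$$E\sup_{j>N^2}\left(\frac{S_j}{j}\right)^2\le\sum_{n\ge N}EW_n=O(N^{2\gamma-3}+N^{1-\delta}).$$

**Remark 2.4:** The array enters only through Lemma 2.1. Thus $S_n/n\to0$ a.s. for any square integrable sequence $\{S_n\}$ which satisfies (2.2) and $E(S_n^2)=O(n^\gamma)$ with $\gamma<3/2$.

Longer rows can be handled by summing the increments of $S_j^2$. This is a discrete form of the familiar estimate of $|F|^2$ through $\int|FF'|$, used for instance by Gallagher (1967). We need Kronecker's lemma: if $0<b_n\uparrow\infty$ and $\sum a_n/b_n$ converges, then $(a_1+\dots+a_n)/b_n\to0$.

**Theorem 2.5:** Assume (2.2). Then $S_n/n\to0$ a.s. in each of the following cases:

(i) (2.1) holds and $k_n=O(n^\gamma)$ for some $0\le\gamma<1+\delta/2$;

(ii) $\delta>2$.

*Proof:* (i) Put $V_n=2|S_{n^2}|D_n+D_n^2$. For $n^2<j\le(n+1)^2$ we have $S_j^2\le S_{n^2}^2+V_n$, and hence, by induction on $n$,

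$$S_j^2\le S_1^2+V_1+\dots+V_n. \tag{2.5}$$

The Cauchy–Schwarz inequality, Lemma 2.1 and (2.2) give

$$E\sum_n\frac{V_n}{n^4}=\sum_nO(n^{\gamma-2-\delta/2}+n^{-\delta})<\infty .$$

So the series converges a.s. By Kronecker's lemma the right side of (2.5) is $o(n^4)$ a.s., and $n^4<j^2$.

(ii) For the same $j$ we have $|S_j|\le|S_1|+D_1+\dots+D_n$. Since $E\sum_nD_n/n^2=\sum_nO(n^{-\delta/2})<\infty$, Kronecker's lemma applies again. ∎

The next result, a version of the usual moving bump example, shows that the inequality in (i) must be strict when $\delta\le2$.

**Proposition 2.6:** Let $1<\delta\le2$ and $\gamma=1+\delta/2$. There is an array with $k_n=\lceil n^\gamma\rceil$ which satisfies (2.1) and (2.2), and for which $\limsup S_n/n\ge1/4$ a.s.

*Proof:* Put $a=1-\delta/2\in[0,1/2)$, so that $\gamma=2-a$. Let $U$ be uniform on $[0,1)$, and let $d_j$ be the distance from $U-\log j$ to the nearest integer. Then $d_j$ is uniform on $[0,1/2]$. Define

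$$\phi_j=(1-j^ad_j)^+,\qquad X_{ji}=\frac{j(\phi_j-E\phi_j)}{k_j},\quad1\le i\le k_j .$$

Each row repeats a single centred variable, so it is strictly stationary and associated, and $S_j=j(\phi_j-E\phi_j)$. Since $E(\phi_j^2)\le\Pr[d_j<j^{-a}]\le2j^{-a}$, the sum in (2.1) for row $j$ is $E(S_j^2)/k_j\le2$.

Let $m=n^2<j\le(n+1)^2$. Then $|d_j-d_m|\le\log(j/m)\le2/n$. Hence $\phi_j$ and $\phi_m$ vanish outside the event $A_n=\{d_m\le m^{-a}+2/n\}$, whose probability is at most $6n^{-2a}$. Moreover,

$$|\phi_j-\phi_m|\le j^a|d_j-d_m|+(j^a-m^a)d_m=O(n^{2a-1}).$$

It follows that $|j\phi_j-m\phi_m|\le Cn^{2a+1}1_{A_n}$ for a constant $C$, and so $D_n\le Cn^{2a+1}(1_{A_n}+\Pr[A_n])$. Therefore $E(D_n^2)=O(n^{2a+2})=O(n^{4-\delta})$, which is (2.2).

Finally, $\log j$ tends to infinity in steps of size at most $1/j$. Whatever the value of $U$, we thus have $d_j\le1/j$ infinitely often, and so $\limsup\phi_j=1$. On the other hand, $E\phi_j\le E(1-d_j)=3/4$. ∎

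## 3 Applications

We illustrate Remark 2.4 with the estimator

$$f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\!\left(\frac{x-X_i}{h_n}\right) \tag{3.1}$$

of the marginal density $f$ of a strictly stationary associated sequence $\{X_i\}$ with finite variance. The assumptions are:

(A$_1$) $K$ is a twice continuously differentiable probability density with compact support;

(A$_2$) $\operatorname{Cov}(X_1,X_{1+r})=O(e^{-\lambda r})$ for some $\lambda>0$.

**Remark 3.1:** Consistency of (3.1) under association has been studied by Bagai and Prakasa Rao (1995), Dewan and Prakasa Rao (1997) and Douge (2007). Our assumptions differ from theirs, and the result below is meant only as an illustration. When $f(x)>0$, the summands $h_n^{-1}K((x-X_i)/h_n)$ have variance of order $1/h_n$, which is unbounded. We therefore use Remark 2.4 rather than condition (2.1).

**Lemma 3.2:** (Newman (1980)). If $(Z_1,Z_2)$ is associated with finite variances and $g$ has a bounded derivative, then

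$$|\operatorname{Cov}(g(Z_1),g(Z_2))|\le\sup_y|g'(y)|^2\operatorname{Cov}(Z_1,Z_2).$$

**Theorem 3.3:** Under (A$_1$) and (A$_2$), with $h_n=n^{-\alpha}$ and $0<\alpha<1/2$, we have $f_n(x)\to f(x)$ a.s. at each continuity point $x$ of $f$.

*Proof:* Fix $\beta\in(\alpha,1/2)$. For a continuously differentiable $H$ with compact support, a real $t\ge1$ and a finite set $I$ of indices, put

$$Y_i=t^\alpha H(t^\alpha(x-X_i)),\qquad T(H,t,I)=\sum_{i\in I}(Y_i-EY_i).$$

Since $f$ is bounded near $x$, we have $E(Y_i^2)=O(t^\alpha)$ as $t\to\infty$. Together with Lemma 3.2 and (A$_2$), this gives

$$|\operatorname{Cov}(Y_1,Y_{1+r})|=O(\min\{t^\alpha,\,t^{4\alpha}e^{-\lambda r}\}).$$

Splitting at $r=(3\alpha/\lambda)\log t$ shows that the sum over $r$ is $O(t^\alpha\log t)$. Hence, uniformly in $I$,

$$E[T(H,t,I)^2]=O(|I|\,t^\beta). \tag{3.2}$$

Let $S_n=T(K,n,\{1,\dots,n\})=n(f_n(x)-Ef_n(x))$. By (3.2), $E(S_n^2)=O(n^{1+\beta})$.

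To verify (2.2), put $L(u)=K(u)+uK'(u)$, so that $\frac{\partial}{\partial t}T(K,t,I)=\frac{\alpha}{t}T(L,t,I)$. For $m=n^2<j\le(n+1)^2$,

$$S_j-S_m=T(K,j,\{m+1,\dots,j\})+\int_m^j\frac{\alpha}{t}\,T(L,t,\{1,\dots,m\})\,dt .$$

By (3.2) and Minkowski's inequality, the two terms have $L^2$ norms $O(n^{1/2+\beta})$ and $O(n^\beta)$, uniformly in $j$. Summing $E(S_j-S_m)^2$ over the $2n+1$ values of $j$ gives $E(D_n^2)=O(n^{2+2\beta})$.

Remark 2.4 now applies with $\gamma=1+\beta<3/2$ and $\delta=2-2\beta>1$, so $f_n(x)-Ef_n(x)\to0$ a.s. Lastly, $Ef_n(x)=\int K(u)f(x-h_nu)\,du\to f(x)$, because $f$ is continuous at $x$ and $K$ has compact support. ∎
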